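\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\newcommand{\dR}{{\bf R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} \emph{#2}\par}

\begin{document}

\title{Smooth Approximations of the Nash Equilibrium Graph with Finite, Countable, and Uncountable Strategy Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider games with compact metric strategy sets and continuous payoffs, under the supremum norm.
We ask when the graph of the Nash equilibrium correspondence can be approximated by closed, Fr\'echet smooth manifolds whose projection to the space of games is Fredholm.
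We prove that this can be done uniformly if and only if all strategy sets are countable, and game by game if and only if they are all finite.
\end{abstract}

\section{Introduction}

By the structure theorem of Kohlberg and Mertens (1986), the graph of the Nash equilibrium correspondence of a finite game form is a topological copy of the space of games.
Ritzberger (1994) approximated this graph by a smooth manifold.
Solan and Solan (2019) showed that the graph of the logit equilibrium correspondence of McKelvey and Palfrey (1995), whose strategy profiles are completely mixed, is diffeomorphic to the space of games and converges to the Nash graph.
The convergence is uniform over bounded sets of games; see Remark~\ref{remark:logit}.

These results have two limitations.
First, the strategy sets are finite, whereas logit equilibrium is often applied to a continuum of prices or effort levels (Anderson, Goeree, and Holt, 2002).
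Second, the approximation may move the game: a point of the manifold is only known to be close to an equilibrium of some nearby game.

In this note we determine when each limitation can be removed, for continuous games with compact metric strategy sets.
We allow every closed smooth manifold whose projection to the space of games is Fredholm.
The Fredholm condition is the one under which Sard's Theorem and degree theory extend to infinite dimensions (Smale, 1965).
It is automatic in finite games, and it holds for every quantal response equilibrium with smooth responses.
There are three cases.
\begin{itemize}
\item
If all strategy sets are finite, the game need not move at all.
There is a smooth manifold that, in every game, contains a completely mixed homeomorphic copy of the set of equilibria, within $\ep$ of that set, and nothing else.
\item
If all strategy sets are countable and one is infinite, approximation game by game is impossible, but uniform approximation over the whole space of games is possible.
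\item
If some strategy set is uncountable, uniform approximation is impossible.
When the strategy sets are $[0,1]$, no such manifold has a smaller worst-case error than the one that ignores the payoffs and always prescribes the strategy $1/2$.
\end{itemize}
The obstruction in the last case is not topological: we show that the Nash graph is homeomorphic to the space of games for all compact metric strategy sets.
The closest extension of the structure theorem that we know of, by Predtetchinski (2009), enlarges the class of payoff functions but keeps the strategy spaces finite-dimensional.

The proofs borrow several ideas.
The homeomorphism combines the change of variables of Kohlberg and Mertens with the parametrization of monotone graphs due to Minty (1962), and it acts on the ambient space, as in Demichelis and Germano (2002).
In the finite case we merge a probability and its complementary slack into one variable, a device that Herings and Peeters (2001) used to make a homotopy path differentiable.
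The distinction between countable and uncountable compact sets $K$ is familiar from the study of smooth real-valued functions on $C(K)$; see Kurzweil (1954) and Deville, Godefroy, and Zizler (1993).
Our lower bound adapts the arguments of Leach and Whitfield (1972) and Ekeland and Lebourg (1976) from such functions to manifolds that may have many points above a given game.

\section{The Model and Main Results}

Throughout the note $I$ is a finite set of players, the set $A_i$ of pure strategies of player~$i$ is a nonempty compact metric space, and $A := \times_{i \in I} A_i$.
We identify a \emph{game} with its payoff function $u = (u_i)_{i \in I}$, an element of the Banach space $E := C(A \times I)$ with the supremum norm.
Finite sets are regarded as countable.

Let $\Delta(A_i)$ be the set of Borel probability measures on $A_i$, and let $X := \times_{i \in I}\Delta(A_i)$.
Write $\langle \phi,x_i\rangle$ for the integral of $\phi \in C(A_i)$ with respect to $x_i$, and extend payoffs to $X$ by integration.
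The weak topology on $X$ is compact, and is induced by the metric
\[ \rho(x,x') := \max_{i \in I}\ \sup\left\{ \langle \phi, x_i - x'_i \rangle \colon \phi \in C(A_i) \hbox{ is 1-Lipschitz}\right\}. \]
On $E \times X$ we use the distance $\max\{\|u-u'\|,\rho(x,x')\}$.
When the strategy sets are countable, a profile is \emph{completely mixed} if every pure strategy has positive probability.

\begin{definition}
The \emph{Nash graph} is the set
\[ M := \left\{ (u,x) \in E \times X \colon u_i(x) \geq u_i(a_i,x_{-i}), \ \forall i \in I, a_i \in A_i \right\}. \]
\end{definition}

To speak of smoothness we view $X$ as a subset of the affine space $Z$ of profiles of signed measures of total mass $1$, with the total variation norm.
All derivatives are Fr\'echet derivatives.

\begin{definition}
A nonempty set $S \subseteq E \times X$ is an \emph{admissible manifold} if
\begin{enumerate}[(i)]
\item $S$ is closed in $E \times X$;
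\item $S$ is a $C^1$ submanifold of $E \times Z$, without boundary;
\item the projection $\pi : S \to E$ is Fredholm: at every point, its derivative has a finite-dimensional kernel and a closed range of finite codimension.
\end{enumerate}
\end{definition}

For example, let $\sigma_i : C(A_i) \to \Delta(A_i)$, $i \in I$, be response functions that are $C^1$ in total variation.
We will see after Lemma~\ref{lemma:graph} that the graph of the corresponding quantal response equilibrium,
\begin{equation}
\label{equ:qre}
M_\sigma := \left\{ (u,x) \in E \times X \colon x_i = \sigma_i(u_i(\cdot,x_{-i})), \ \forall i \in I \right\},
\end{equation}
is admissible.
This covers the logit response with respect to any reference probability measure.

\begin{definition}
A set $S \subseteq E \times X$ is a \emph{uniform $\ep$-approximation} if every point of either of the sets $S$ and $M$ is within $\ep$ of a point of the other.
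It is a \emph{game-by-game $\ep$-approximation} if the second point can always be chosen with the same game as the first.
\end{definition}

Our first result characterizes the game forms that admit uniform approximations.
A \emph{condensation point} of $A_i$ is a point all of whose neighborhoods are uncountable.
These points form a compact set with a countable complement.
Hence, when $A_i$ is uncountable, this set has a positive diameter, which we denote by $D_i$.

\begin{theorem}
\label{theorem:uniform}
\begin{enumerate}[(a)]
\item
Suppose that all strategy sets are countable.
For every $\ep > 0$ there are an admissible $C^\infty$ manifold $S$, which is diffeomorphic to $E$ and contains only completely mixed profiles, and a homeomorphism $H : M \to S$ that moves no point by more than $\ep$.
\item
Suppose that $A_i$ is uncountable, and let $S$ be any admissible manifold.
For every $R,\eta > 0$ there is $(u,x) \in S$ such that
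\[ \rho(x,x') \geq D_i/2 - \eta \]
for every equilibrium $x'$ of every game $u'$ with $\|u'-u\| \leq R$.
\item
Suppose, in addition to the assumptions of (b), that $0 \in \pi(S)$.
For every $\eta > 0$ there is $(u,x) \in S$ such that all payoffs lie in $[-\eta,1+\eta]$ and $u_i(x) \leq \eta$, while some pure strategy guarantees player~$i$ at least $1-\eta$.
\end{enumerate}
\end{theorem}

The constant in Part~(b) cannot be improved in general.
If all strategy sets are $[0,1]$ and $x$ is the pure profile $(1/2,\ldots,1/2)$, then $E \times \{x\}$ is admissible and $x$ is within $1/2$ of every profile.
Part~(c) shows that large payoffs are not the source of the failure.

Our second result characterizes the game forms that admit game-by-game approximations.
A function $H : M \to E \times X$ is \emph{game-preserving} if it does not change the first coordinate.

\begin{theorem}
\label{theorem:game}
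\begin{enumerate}[(a)]
\item
If all strategy sets are finite, then Theorem~\ref{theorem:uniform}(a) holds with a game-preserving homeomorphism $H$.
\item
If some strategy set is infinite, then there is $\ep_0 > 0$ such that no admissible manifold is a game-by-game $\ep_0$-approximation.
\end{enumerate}
\end{theorem}

Our last result shows how regular a game-by-game approximation can be.

\begin{theorem}
\label{theorem:regular}
Suppose that all strategy sets are finite, and that they are not all singletons.
\begin{enumerate}[(a)]
\item
There is $\ep_0 > 0$ such that no connected real-analytic admissible manifold is a game-by-game $\ep_0$-approximation.
\item
Let $r \geq 1$ be an integer, let $\alpha \in (0,1]$, and let $\ep > 0$.
There is a game-preserving, locally $\alpha$-H\"older homeomorphism from $M$ onto an admissible $C^r$ manifold that moves no point by more than $\ep$ if and only if $\alpha < 1/r$.
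\end{enumerate}
\end{theorem}

\begin{remark}
\label{remark:logit}
\rm
The approximations above hold over all of $E$.
The logit graph does not have this property even in $2 \times 2$ games, so the approximation theorem of Solan and Solan (2019) should be read as a statement on bounded sets of games.
Indeed, fix the logit parameter $n$.
Let player~1 receive $1$ from Top and $0$ from Bottom, so that she plays Bottom with probability $p = 1/(1+e^n)$.
Let player~2 receive $1$ from Left, and let Right give him $0$ against Top and $2/p$ against Bottom.
In the logit equilibrium he plays Right with probability larger than $1/2$.
Yet (Top, Left) is the only equilibrium of every game at distance less than $1/2$ from this one.
\end{remark}

\section{Proofs}

Both constructions use the following change of variables.
Fix a pure profile $a^* \in A$.
For $x \in Z$ define a linear operator $L_x : E \to E$ by
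\[ (L_xu)_i(a) := u_i(a_i,x_{-i}) - u_i(a_i,a^*_{-i}). \]
Call $v \in E$ \emph{private} if each $v_i$ depends only on $a_i$.
The values of $L_x$ are private, and $L_x$ vanishes on private games.
Therefore, for every private $v$,
\begin{equation}
\label{equ:change}
w = u + L_xu + v \quad \Longleftrightarrow \quad u = w - L_xw - v,
\end{equation}
and when these equalities hold,
\begin{equation}
\label{equ:value}
w_i(a_i,a^*_{-i}) = u_i(a_i,x_{-i}) + v_i(a_i), \ \ \ \forall i \in I, a_i \in A_i.
\end{equation}
Call a game \emph{simple} if each player's payoff is a finite sum of products $\prod_{j \in I} f_j(a_j)$ of continuous functions.
By the Stone-Weierstrass Theorem, simple games are dense in $E$.

For every $i \in I$ let $(\phi_{i,m})_{m \geq 1}$ be dense in the unit ball of $C(A_i)$.
For $x \in Z$ define a private game $Kx$ by
\[ (Kx)_i := \sum_{m \geq 1} 2^{-m} \langle \phi_{i,m},x_i \rangle \phi_{i,m}, \]
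and for $\theta \in \{0,1\}$ set
\[ \Theta_\theta(u,x) := (u + L_xu + \theta Kx,\ x). \]
The first lemma is the structure theorem for continuous games.

\begin{lemma}
\label{lemma:structure}
The function $\Theta_\theta$ is a $C^\infty$ diffeomorphism of $E \times Z$ and a homeomorphism of $E \times X$.
The set $\Theta_1(M)$ is the graph of a continuous function $\mu : E \to X$.
In particular, $M$ is homeomorphic to $E$.
\end{lemma}

\begin{proof}
\step{1}{The function $\Theta_\theta$ is a diffeomorphism and a homeomorphism.}

By \eqref{equ:change}, the inverse of $\Theta_\theta$ is $(w,x) \mapsto (w - L_xw - \theta Kx, x)$.
Both functions are finite sums of bounded multilinear maps, hence they are $C^\infty$ on $E \times Z$.

On $(X,\rho)$ the function $x \mapsto Kx$ is continuous, because the series converges uniformly.
The function $x \mapsto L_xu$ is continuous when $u$ is simple.
Since $\|L_x\| \leq 2$ for $x \in X$ and simple games are dense, $(u,x) \mapsto L_xu$ is continuous on $E \times X$.
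Thus $\Theta_\theta$ and its inverse are continuous on $E \times X$.

\step{2}{The set $\Theta_1(M)$ is a graph.}

For $w \in E$ and $i \in I$ consider the following function of $y_i \in \Delta(A_i)$:
\[ \langle w_i(\cdot,a^*_{-i}),y_i \rangle - \frac12 \sum_{m \geq 1} 2^{-m} \langle \phi_{i,m},y_i \rangle^2. \]
It is jointly continuous in $(w,y_i)$.
It is strictly concave in $y_i$, because the functions $\phi_{i,m}$ separate measures.
Hence it has a unique maximizer $\mu_i(w)$, which is continuous in $w$ by the Maximum Theorem.

The derivative of this function at $x_i$ in the direction $y_i - x_i$ is
\[ \langle w_i(\cdot,a^*_{-i}) - (Kx)_i,\ y_i - x_i \rangle. \]
When $(w,x) = \Theta_1(u,x)$, Eq.~\eqref{equ:value} shows that this derivative equals $u_i(y_i,x_{-i}) - u_i(x)$.
By concavity, $x = \mu(w)$ if and only if all these derivatives are nonpositive, that is, if and only if $(u,x) \in M$.
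\end{proof}

\begin{lemma}
\label{lemma:graph}
Let $\theta \in \{0,1\}$ and $1 \leq r \leq \infty$, and let $\nu : E \to X$ be $C^r$ as a function into $Z$.
The preimage under $\Theta_\theta$ of the graph of $\nu$ is an admissible $C^r$ manifold, which is diffeomorphic to $E$.
\end{lemma}

\begin{proof}
The graph of $\nu$ is closed in $E \times X$, and it is a $C^r$ submanifold of $E \times Z$ diffeomorphic to $E$.
By Lemma~\ref{lemma:structure} the same holds for its preimage.
In the coordinate $w$, the projection is $w \mapsto w - L_{\nu(w)}w - \theta K\nu(w)$.
Its derivative is
\[ (\mathrm{id} - L_{\nu(w)}) - (T_w + \theta K) \circ d\nu_w, \]
where $T_v$ is the derivative of $x \mapsto L_xv$ at $x = \nu(w)$.
The first term is invertible by \eqref{equ:change}.
The operator $T_v$ has finite rank when $v$ is simple, and it depends continuously on $v$ in operator norm.
Thus $T_w$, like $K$, is a norm limit of operators of finite rank.
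The derivative of the projection is therefore a compact perturbation of an invertible operator, hence Fredholm.
\end{proof}

By \eqref{equ:value}, the set $M_\sigma$ in \eqref{equ:qre} is obtained by taking $\theta = 0$ and $\nu_i(w) = \sigma_i(w_i(\cdot,a^*_{-i}))$.
It is therefore admissible, as claimed above.

\bigskip

\begin{proof}[Proof of Theorem~\ref{theorem:uniform}(a)]
We use the following theorem of Bonic and Frampton (1966); see also Deville, Godefroy, and Zizler (1993, Chapter~VIII).
If a separable Banach space carries a nonzero real-valued $C^\infty$ function with bounded support, then each of its open covers has a subordinate locally finite $C^\infty$ partition of unity.

\step{1}{The separable space $E$ carries such a function.}

This fact is known, and we recall a short proof.
Let $e_1,e_2,\ldots$ enumerate $A \times I$.
Let $\gamma_j : \dR \to [0,1]$ be a $C^\infty$ function that equals $1$ when $|t| \leq 1-2^{-j}$ and $0$ when $|t| \geq 1-2^{-j-1}$.
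Consider the product $\prod_j \gamma_j(w(e_j))$, which equals $1$ at $w = 0$.
If $\|w\| < 1$, then all but finitely many factors are identically $1$ on a common neighborhood of $w$.
If $\|w\| \geq 1$, then $|w(e_j)| \geq 1$ for some $j$ by compactness, and the $j$'th factor vanishes near $w$.
Thus the product is $C^\infty$ and vanishes outside the unit ball.

\step{2}{Smoothing the function $\mu$.}

For $p \in E \times X$ let $\tau(p)$ be the supremum of all $t \in (0,1]$ such that $\Theta_1^{-1}$ maps the open ball of radius $t$ around $p$ to a set of diameter at most $\ep$.
The function $\tau$ is positive and 1-Lipschitz.
For every completely mixed profile $y$ define the open set
\[ U_y := \left\{ w \in E \colon \rho(y,\mu(w)) < \tau(w,\mu(w)) \right\}. \]
These sets cover $E$, because completely mixed profiles are dense in $X$.
Let $(\lambda_k)$ be a locally finite $C^\infty$ partition of unity, with $\lambda_k$ vanishing outside $U_{y^k}$, and set $\nu(w) := \sum_k \lambda_k(w) y^k$.
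The function $\nu$ is $C^\infty$ as a function into $Z$, and its values are completely mixed.
Since $\rho$-balls are convex,
\[ \rho(\nu(w),\mu(w)) < \tau(w,\mu(w)), \ \ \ \forall w \in E. \]
Let $S$ be the manifold given by Lemma~\ref{lemma:graph} for $\nu$ and $\theta = 1$.
The function that sends $\Theta_1^{-1}(w,\mu(w))$ to $\Theta_1^{-1}(w,\nu(w))$ is a homeomorphism from $M$ to $S$.
By the choice of $\tau$, it moves no point by more than $\ep$.
\end{proof}

We turn to the lower bounds, in which we assume w.l.o.g.~that the player with the large strategy set is player~1.
The idea is that a smooth manifold cannot react to every thin spike in her payoff.

Fix an admissible manifold $S$ and a function $\phi \in C(A_1)$.
Endow $E \times \dR$ with the maximum norm, and define $F : S \to E \times \dR$ by
\[ F(u,x) := (u, \langle \phi,x_1 \rangle). \]
For $g \in C(A_1)$ let $\widehat g := (v,0) \in E \times \dR$, where $v$ is the game in which player~1 receives $g(a_1)$ and the other players receive $0$.
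The function $g \mapsto \widehat g$ is a linear isometry.
The next lemma produces a low spike.
It is important that $t_0$ does not depend on $V$ and $Q$.

\begin{lemma}
\label{lemma:low}
For every $s \in S$ and every $\eta \in (0,1]$ there is $t_0 > 0$ with the following property.
Let $t \in (0,t_0)$, let $V \subseteq A_1$ be open, and let $Q \subseteq V$ be infinite.
Then there are $s' \in S$ and a continuous function $h : A_1 \to [0,1]$, which vanishes outside $V$ and equals $1$ at some point of $Q$, such that
\[ \|F(s') - F(s) - t\widehat h\| \leq \eta t. \]
\end{lemma}

\begin{proof}
Let $\psi$ be a local parametrization of $S$ with $\psi(0) = s$, and let $T$ be the derivative of $F \circ \psi$ at $0$.
This operator differs from the Fredholm operator $(d(\pi \circ \psi)_0,0)$ by an operator of rank at most one.
Hence its range $W$ is closed and has finite codimension.
By the Open Mapping Theorem there is $N > 0$ such that every element of $W$ of norm at most $2$ has a preimage of norm at most $N$.
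By Fr\'echet differentiability there is $t_0 > 0$ such that $\psi(t\xi)$ is defined and
\begin{equation}
\label{equ:frechet}
\|F(\psi(t\xi)) - F(s) - tT\xi\| \leq \eta t/2
\end{equation}
whenever $0 < t < t_0$ and $\|\xi\| \leq N$.

Now fix $t$, $V$, and $Q$.
Choose a convergent sequence $(q_j)$ of distinct points of $Q$, all different from its limit, and pairwise disjoint open balls around them that lie in $V$.
Let $h_j : A_1 \to [0,1]$ be a continuous function that equals $1$ at $q_j$ and vanishes outside the $j$'th ball.
The sequence $(h_j)$ is bounded and tends to $0$ pointwise, so it tends to $0$ weakly in $C(A_1)$.
The quotient $(E \times \dR)/W$ is finite-dimensional, and therefore the distance from $\widehat h_j$ to $W$ tends to $0$.

Choose $j$ and $z \in W$ with $\|z - \widehat h_j\| \leq \eta/2$.
Then $\|z\| \leq 2$, so $z = T\xi$ with $\|\xi\| \leq N$.
By \eqref{equ:frechet}, the claim holds with $h := h_j$ and $s' := \psi(t\xi)$.
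\end{proof}

Near a condensation point, low spikes can be stacked to any height.

\begin{lemma}
\label{lemma:high}
Let $O \subseteq A_1$ be an open set that contains a condensation point, let $s^0 \in S$, and let $\kappa,\eta > 0$.
There are $s \in S$ and a continuous function $g : A_1 \to [0,\kappa]$, which vanishes outside $O$ and attains the value $\kappa$, such that
\[ \|F(s) - F(s^0) - \widehat g\| \leq \eta. \]
\end{lemma}

\begin{proof}
We use the variational principle of Ekeland (1974).
If $J$ is a continuous function that is bounded from below on a complete metric space, then for every point $p^0$ and every $\zeta > 0$ there is a point $p$ such that $J(p) \leq J(p^0)$ and $J(p') \geq J(p) - \zeta\,\dist(p,p')$ for every $p'$.

\step{1}{Choosing $s$ and $g$.}

Let $P$ be the set of condensation points that lie in $O$.
Every open set that meets $P$ contains infinitely many of its points.
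Let $G$ be the closed set of all continuous functions $g : A_1 \to [0,\kappa]$ that vanish outside $O$, and write $m(g) := \sup_P g$.
The set $F(S)$ is closed, because $S$ is closed and $X$ is compact.
Hence $F(S) \times G$, with the sum of the two distances, is complete.

Set $\gamma := \min\{1,\eta/\kappa\}$, and define a continuous function on $F(S) \times G$ by
\[ J(z,g) := \|z - F(s^0) - \widehat g\| - \gamma\, m(g) \geq -\gamma\kappa. \]
Apply the principle with $p^0 := (F(s^0),0)$ and $\zeta := \gamma/20$, and let $p = (F(s),g)$ be the resulting point.
Since $J(p) \leq J(p^0) = 0$, we have $\|F(s) - F(s^0) - \widehat g\| \leq \gamma\kappa \leq \eta$.

\step{2}{The function $g$ attains the value $\kappa$.}

Otherwise $m(g) < \kappa$.
Let $t_0$ be given by Lemma~\ref{lemma:low} for $s$ and $\gamma/4$, and choose $t \in (0,t_0)$ with $m(g) + 2t \leq \kappa$.
Set
\[ V := \left\{ a_1 \in O \colon |g(a_1) - m(g)| < t/2 \right\}, \qquad Q := V \cap P. \]
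The open set $V$ meets $P$, so $Q$ is infinite.
Let $s'$ and $h$ be given by Lemma~\ref{lemma:low}, and set $g' := g + th$ and $p' := (F(s'),g')$.

On $V$ we have $g' \leq m(g) + 3t/2 \leq \kappa$, and outside $V$ we have $g' = g$, so $g' \in G$.
Since $h$ equals $1$ at a point of $Q$, we have $m(g') \geq m(g) + t/2$.
Therefore
\[ J(p') \leq J(p) + \gamma t/4 - \gamma t/2 = J(p) - \gamma t/4. \]
On the other hand, $\dist(p,p') \leq (t + \gamma t/4) + t \leq 3t$, so that $J(p') \geq J(p) - 3\gamma t/20$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:uniform}(b) and (c)]
For Part~(b), fix any $s^0 = (u^0,x^0) \in S$ and two condensation points $p,q \in A_1$ at distance $D_1$.
Since $\dist(\cdot,p) + \dist(\cdot,q) \geq D_1$, we may assume that $\phi := \dist(\cdot,p)$ satisfies $\langle \phi,x^0_1 \rangle \geq D_1/2$.
Let $O$ be the open ball of radius $\eta/2$ around $p$, and let $\kappa > 2(\|u^0\| + R + \eta)$.
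Lemma~\ref{lemma:high}, applied with error $\eta/2$, gives $s = (u,x)$ and $g$.
In particular, $\langle \phi,x_1 \rangle \geq D_1/2 - \eta/2$.

If $\|u'-u\| \leq R$, then $|u'_1(a) - g(a_1)| < \kappa/2$ for every $a \in A$.
Hence, in the game $u'$, a maximizer of $g$ strictly dominates every pure strategy outside $O$.
Every equilibrium $x'$ of $u'$ therefore satisfies $x'_1(O) = 1$, and so $\langle \phi,x'_1 \rangle \leq \eta/2$.
Since $\phi$ is 1-Lipschitz, $\rho(x,x') \geq D_1/2 - \eta$.

For Part~(c), take $s^0 = (0,x^0) \in S$.
Some condensation point is not an atom of $x^0_1$.
Hence there is a continuous function $\phi : A_1 \to [0,1]$ that equals $1$ on an open neighborhood $O$ of this point and satisfies $\langle \phi,x^0_1 \rangle \leq \eta/3$.
Apply Lemma~\ref{lemma:high} with $\kappa = 1$ and error $\eta/3$.
All payoffs in the resulting game $u$ lie in $[-\eta,1+\eta]$, and a maximizer of $g$ guarantees player~1 at least $1-\eta$.
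Since $g \leq \phi$,
\[ u_1(x) \leq \langle \phi,x_1 \rangle + \eta/3 \leq \langle \phi,x^0_1 \rangle + 2\eta/3 \leq \eta, \]
as claimed.
\end{proof}

To rule out game-by-game approximations, one low spike is enough.

\bigskip

\begin{proof}[Proof of Theorem~\ref{theorem:game}(b)]
Let $p \in A_1$ be a point that is not isolated, let $q \in A_1$ be another point, and set $D := \dist(p,q)$ and $\phi := \dist(\cdot,p)$.
Suppose that an admissible manifold $S$ is a game-by-game $D/4$-approximation.
Every profile is an equilibrium of the zero game, so there is $s = (0,x) \in S$ with $\langle \phi,x_1 \rangle \geq 3D/4$.

Apply Lemma~\ref{lemma:low} with $\eta = 1/3$, with $t < \min\{t_0,D/4\}$, and with $V = Q$ the open ball of radius $D/4$ around $p$.
We obtain $h$ and $s' = (u',x')$ such that $\langle \phi,x'_1 \rangle \geq 2D/3$ and $|u'_1(a) - th(a_1)| \leq t/3$ for every $a \in A$.
In the game $u'$ all pure strategies of player~1 outside $V$ are strictly dominated, so every equilibrium $y$ of $u'$ satisfies $\langle \phi,y_1 \rangle \leq D/4$.
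Thus $\rho(x',y) \geq 5D/12 > D/4$ for every such $y$, a contradiction.
\end{proof}

From now on all strategy sets are finite.
We will encode a mixed strategy, together with the losses of the pure strategies that it does not use, in a single completely mixed strategy.
Probabilities above a threshold $\delta$ record the mixed strategy, and probabilities below $\delta$ record the losses.

Fix $\delta > 0$ such that $\delta|A_i| < 1$ for every $i \in I$.
Let $\chi : \dR \to [0,1]$ be a continuous function that vanishes on $(-\infty,\delta]$, is positive on $(\delta,\infty)$, and equals $1$ on $[2\delta,\infty)$.
Define
\[ b(t) := \int_0^t \chi \quad (t \in \dR), \qquad c(t) := \frac{b(2\delta - t)}{t} \quad (t > 0). \]
The function $b$ vanishes on $(-\infty,\delta]$, and is an increasing homeomorphism from $[\delta,\infty)$ to $[0,\infty)$.
The function $c$ vanishes on $[\delta,\infty)$, and is a decreasing homeomorphism from $(0,\delta]$ to $[0,\infty)$.
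We denote the inverses of these homeomorphisms by $b^{-1}$ and $c^{-1}$.

\begin{lemma}
\label{lemma:code}
Fix $i \in I$.
For a completely mixed strategy $y \in \Delta(A_i)$ and $a \in A_i$ set
\[ \beta(y)(a) := \frac{b(y(a))}{\sum_{a' \in A_i} b(y(a'))}, \qquad c(y)(a) := c(y(a)). \]
Then $\|\beta(y) - y\|_1 \leq 4\delta|A_i|$, and $y \mapsto (\beta(y),c(y))$ is a homeomorphism from the set of completely mixed strategies onto
\[ \Gamma := \left\{ (x,\ell) \in \Delta(A_i) \times [0,\infty)^{A_i} \colon x(a)\ell(a) = 0, \ \forall a \in A_i \right\}. \]
If $b^{-1}$ and $c^{-1}$ are locally $\alpha$-H\"older, then so is the inverse of this homeomorphism.
\end{lemma}

\begin{proof}
Some coordinate of $y$ exceeds $\delta$, so $\beta$ is well defined and continuous.
The function takes values in $\Gamma$, because $b(t)c(t) = 0$.
For $t \geq 0$ we have $t - 2\delta \leq b(t) \leq t$.
Hence applying $b$ to the coordinates moves $y$ by at most $2\delta|A_i|$, and normalizing moves it by at most the same amount.

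\step{1}{The function is a bijection onto $\Gamma$.}

For $(x,\ell) \in \Gamma$ and $\lambda \geq 0$ define a vector $Y(\lambda,x,\ell)$ by
\[ Y(\lambda,x,\ell)(a) := b^{-1}(\lambda x(a)) + c^{-1}(\ell(a)) - \delta. \]
At least one of the first two terms equals $\delta$.
It follows that this is the unique positive vector $y$ that satisfies $b(y(a)) = \lambda x(a)$ and $c(y(a)) = \ell(a)$ for every $a$.
The preimages of $(x,\ell)$ are therefore the vectors $Y(\lambda,x,\ell)$ with $\lambda > 0$ whose coordinates sum to $1$.
The sum of the coordinates is continuous, strictly increasing, and unbounded in $\lambda$, and at $\lambda = 0$ it is at most $\delta|A_i| < 1$.
Hence there is exactly one preimage $y$.
It satisfies $\lambda = \sum_a b(y(a)) \leq 1$.

\step{2}{Regularity of the inverse.}

Let $y = Y(\lambda,x,\ell)$ and $y' = Y(\lambda',x',\ell')$ be the preimages of two points of $\Gamma$, and set $y'' := Y(\lambda,x',\ell')$.
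Each coordinate of $Y$ is nondecreasing in $\lambda$, so the coordinates of $y' - y''$ are all nonnegative or all nonpositive.
Since both $y$ and $y'$ sum to $1$,
\[ \|y' - y''\|_1 = \Bigl| \sum_a (y(a) - y''(a)) \Bigr| \leq \|y - y''\|_1. \]
Thus $\|y - y'\|_1 \leq 2\|Y(\lambda,x,\ell) - Y(\lambda,x',\ell')\|_1$.
As $\lambda \leq 1$, this gives both the continuity of the inverse and the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:game}(a)]
Choose $\chi$ to be $C^\infty$, so that $b$, $c$, and $\beta$ are $C^\infty$.
Let $X^\circ$ be the set of completely mixed profiles.
For $y \in X^\circ$ write $\beta(y) := (\beta(y_i))_{i \in I}$, and regard $c(y) := (c(y_i))_{i \in I}$ as a private game.
Let $S$ be the set of all $(u,y) \in E \times X^\circ$ such that, for every $i \in I$, the quantity
\begin{equation}
\label{equ:S}
u_i(a_i,\beta(y)_{-i}) + c(y_i(a_i))
\end{equation}
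does not depend on $a_i$.

\step{1}{There is a game-preserving homeomorphism $H : M \to S$.}

For $(u,x) \in M$ let $\ell_i(a_i) := u_i(x) - u_i(a_i,x_{-i})$.
Then $(x_i,\ell_i)$ lies in the set $\Gamma$ of Lemma~\ref{lemma:code}.
Let $y_i$ be its preimage, and set $H(u,x) := (u,y)$.
The function $H$ is continuous.
Its values lie in $S$, because the quantity \eqref{equ:S} equals $u_i(x)$.

Conversely, let $(u,y) \in S$ and $x := \beta(y)$.
The vector $c(y_i)$ is nonnegative and vanishes on the support of $x_i$.
Hence the common value of \eqref{equ:S} is $u_i(x)$, the profile $x$ is an equilibrium of $u$, and $c(y_i) = \ell_i$.
Thus $(u,y) \mapsto (u,\beta(y))$ is a continuous inverse of $H$.
By Lemma~\ref{lemma:code}, $H$ moves no point by more than $4\delta \max_i \left(|A_i|\,\mathrm{diam}(A_i)\right)$, which is at most $\ep$ when $\delta$ is small.

\step{2}{The set $S$ is an admissible manifold diffeomorphic to $E$.}

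By \eqref{equ:change}, the function
\[ (u,y) \mapsto (u + L_{\beta(y)}u + c(y),\ y) \]
is a $C^\infty$ diffeomorphism of $E \times X^\circ$.
By \eqref{equ:value}, it maps $S$ onto $E_0 \times X^\circ$, where $E_0$ is the space of games $w$ in which each function $w_i(\cdot,a^*_{-i})$ is constant.
The codimension of $E_0$ equals the dimension of $X^\circ$, which is open and convex in $Z$.
Hence $S$ is a $C^\infty$ submanifold diffeomorphic to $E$.

The Fredholm condition is automatic in finite dimensions.
Finally, suppose that $H(u^k,x^k)$ converges in $E \times X$.
Since $X$ is compact and $M$ is closed, a subsequence of $(u^k,x^k)$ converges in $M$.
By the continuity of $H$ the limit of $H(u^k,x^k)$ lies in $S$, so $S$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:regular}]
\step{1}{Every exponent $\alpha < 1/r$ is attained.}

Repeat the last proof with a function $\chi$ that is $C^\infty$ on $(\delta,\infty)$ and equals $(t-\delta)^{1/\alpha - 1}$ in a right neighborhood of $\delta$.
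In this neighborhood $b(t) = \alpha(t-\delta)^{1/\alpha}$.
Since $1/\alpha > r$, the functions $b$ and $c$ are $C^r$, and so is the manifold $S$.
The function $b^{-1}$ is locally $\alpha$-H\"older.
The same holds for $c^{-1}$, because
\[ c(t) - c(t') \geq b(2\delta - t) - b(2\delta - t'), \ \ \ 0 < t < t' \leq \delta. \]
The losses $\ell_i$ are locally Lipschitz in $(u,x)$, so by Lemma~\ref{lemma:code} the function $H$ is locally $\alpha$-H\"older.

\step{2}{A family of games with a tie.}

Assume w.l.o.g.~that player~1 has two distinct pure strategies $a'$ and $a''$, and let $D := \dist(a',a'')$.
Let $u^*$ be the private game in which player~1 receives $1$ from $a'$ and from $a''$, each other player~$i$ receives $1$ from $a^*_i$, and all other payoffs are $0$.
Let $U$ be the open ball of radius $1/2$ around $u^*$, and define
\[ f(u) := u_1(a',a^*_{-1}) - u_1(a'',a^*_{-1}). \]
For $q \in [0,1]$ let $x^q$ be the profile in which player~1 plays $a'$ with probability $q$ and $a''$ otherwise, and the other players play $a^*_{-1}$.
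For $u \in U$, the only equilibrium is $x^1$ if $f(u) > 0$ and $x^0$ if $f(u) < 0$.
If $f(u) = 0$, the equilibria are the profiles $x^q$, $q \in [0,1]$.

\step{3}{Proof of Part (a).}

Suppose that a connected real-analytic admissible manifold $S$ is a game-by-game $D/5$-approximation.
The set
\[ \left\{ (u,y) \in S \colon u \in U,\ \rho(y,x^{1/2}) < D/4 \right\} \]
is open in $S$, and it is nonempty because $(u^*,x^{1/2}) \in M$.
At each of its points $y$ is at distance more than $D/4$ from both $x^0$ and $x^1$, so that $f(u) = 0$.
The analytic function $f \circ \pi$ therefore vanishes on all of $S$.
This is impossible, since $\pi(S)$ contains $U$.

\step{4}{No exponent $\alpha \geq 1/r$ is attained.}

Let $H$ be a game-preserving homeomorphism from $M$ onto an admissible $C^r$ manifold $S$.
The set
\[ W := \left\{ (u,x) \in M \colon u \in U,\ 0 < x_1(a') < 1 \right\} \]
is open in $M$, and its closure contains $(u^*,x^1)$.
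The $C^r$ function $f \circ \pi$ vanishes on the open set $H(W)$.
Hence, in a chart of $S$, all its derivatives of order at most $r$ vanish at $s := H(u^*,x^1)$.
By Taylor's Theorem, $f(\pi(s')) = o(\|s'-s\|^r)$ as $s'$ tends to $s$ in $S$.

For $t > 0$ let $u^t$ be obtained from $u^*$ by adding $t$ to the payoff of player~1 whenever she plays $a'$, and let $s^t := H(u^t,x^1)$.
As $t$ goes to $0$ we have $s^t \to s$, and therefore
\[ t = f(\pi(s^t)) = o(\|s^t - s\|^r). \]
The distance between $(u^t,x^1)$ and $(u^*,x^1)$ is $t$, while $\|s^t - s\|/t^{1/r}$ tends to infinity.
Thus $H$ is not locally $\alpha$-H\"older for any $\alpha \geq 1/r$.
\end{proof}

\end{document}
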